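# WITHIN-TOP SAFETY: A SHORT PROOF BY PAIRWISE COMPARISON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A regression score can order a population well and still misorder the candidates with the best outcomes. The safety theorem of Anonymous (2026) rules this out for the Bayes score when the selected outcomes are stochastically ordered by the signal, as they are under additive log-concave noise. Its harder form covers symmetric log-concave noise whose scale grows with the signal. We prove both forms at full strength from one elementary identity. The first follows by a single conditioning. For the second, one inclusion of events replaces the original partition of the plane, its two measure-preserving maps and its density estimate. The argument also identifies the exact condition that can replace symmetry.

## 1 INTRODUCTION

When resources are allocated by predicted score, it matters whether the score orders the best candidates correctly. Anonymous (2026) measures this by $W_T$, the Spearman correlation between score and outcome within the top-outcome group. The main theoretical result of that paper is a guarantee that $W_T(G)\ge0$ for the signal $G=E[Y\mid X]$.

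The guarantee consists of a general ordering criterion (Theorem 1), its application to additive noise (Corollary 1), and an extension to growing noise scale, where the criterion can fail (Theorem 2). We keep this numbering. Most of the original work goes into Theorem 2, whose proof uses symmetry and log-concavity together to map losing pairs of noise values to winning pairs.

We find that the two assumptions never need to be used together. Compare two candidates and ask which needs the larger noise value to reach the cutoff. If it is the lower-signal candidate, log-concavity alone settles the comparison. If it is the higher-signal candidate, symmetry alone does. The contributions are:

- **One identity for both theorems.** Sorting two candidates by signal gives Theorem 1. Sorting them by outcome reduces Theorem 2 to a single pair.
- **An event inclusion for the hard case.** No change of variables, derivative or discussion of bounded support is needed.
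- **The exact role of symmetry.** It is needed only to make the higher-signal candidate the favourite *before* selection.

## 2 RELATED WORK

**Positive dependence and rank correlation.** The hypothesis of Theorem 1 is the positive regression dependence of Lehmann (1966), applied to the selected law. The classical proof passes through quadrant dependence and Hoeffding's covariance formula. Anonymous (2026) gives a shorter one by Chebyshev's covariance argument. Stronger inequalities for stochastically increasing copulas (Capéraà and Genest, 1993; Rockel, 2026) also imply the sign, with longer proofs. Our starting identity is the classical two-copy form of the Gini covariance (Stuart, 1954; Schechtman and Yitzhaki, 1987).

**Log-concavity and residual life.** The four-point inequality for log-concave functions and its consequence for survival functions are standard (Karlin, 1968; Bagnoli and Bergstrom, 2005). We include their proofs. Our use of them in Corollary 1 and in the first case of Lemma 2 follows Anonymous (2026).

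**Stochastic precedence.** The relation $P(A>B)\ge1/2$ is known as stochastic precedence (Arcones et al., 2002; De Santis et al., 2013). Zardasht and Asadi (2010) study the same probability for residual lifetimes. The only earlier proof of Theorem 2 that we know is in Appendix D.4 of Anonymous (2026). The reduction to pairwise precedence comes from that proof, and we rederive it in (7). The new step is the case split in Lemma 2 and the argument for its second case.

## 3 PROBLEM FORMULATION

### 3.1 Selected ranks

Let $G,Y$ be real random variables and let $\mathcal T$ be an event of positive probability. A subscript $\mathcal T$ denotes conditioning on this event.

**Definition 1 (Within-top correlation).** For a variable $A$, put $M_A(a)=P_{\mathcal T}(A<a)+\frac12P_{\mathcal T}(A=a)$. With $U=M_G(G)$ and $V=M_Y(Y)$,
$$W_T(G)=\operatorname{Corr}_{\mathcal T}(U,V).$$

As in the original statements, both rank variances are assumed positive. Only the sign of $\operatorname{Cov}_{\mathcal T}(U,V)$ is therefore at issue.

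**Interpretation.** In the application, $G=E[Y\mid X]$ and $\mathcal T=\{Y\ge c\}$ for an upper quantile $c$. The proofs use neither the conditional-mean property nor any moment of $Y$.

### 3.2 Noise structure

The *location–scale model* is
$$Y=G+s(G)\varepsilon,\qquad \mathcal T=\{Y\ge c\},$$
where $s>0$ and $\varepsilon$ is atomless and independent of $G$. Write $\bar F(x)=P(\varepsilon>x)$ and $t(g)=(c-g)/s(g)$. A candidate with signal $g$ is selected when its noise reaches $t(g)$. Conditions on $s$ and $t$ concern only *selectable* signal values, those with $\bar F(t(g))>0$.

The noise has *increasing failure rate* (IFR) if
$$\bar F(b+u)\,\bar F(a)\ \ge\ \bar F(a+u)\,\bar F(b)\qquad(b\le a,\ u\ge0).\tag{1}$$
Every log-concave density has this property (Appendix A.2).

## 4 WHY REVERSAL CANNOT OCCUR

### 4.1 Safety theorem: what does selected ordering give?

**Theorem 1 (Safety floor).** *Suppose that, for almost every pair $g>h$ of independently drawn selected signals,*
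$$P(Y>y\mid G=g,\mathcal T)\ \ge\ P(Y>y\mid G=h,\mathcal T)\qquad\text{for all }y.\tag{2}$$
*Then $W_T(G)\ge0$.*

If $\mathcal T\subseteq\{Y\ge c\}$, both sides equal one for $y<c$, so (2) is exactly the original hypothesis. Since $\mathcal T$ is arbitrary, cutoff atoms and randomised tie-breaking are covered too.

*Intuition:* The rank covariance is proportional to the average lead in outcome rank held by the higher-signal member of a pair.

**Corollary 1 (Additive noise and ordered thresholds).** *In the location–scale model, let $s$ be non-decreasing and $t$ non-increasing, as holds for constant $s$. Suppose that $\varepsilon$ has a log-concave density, or that $\bar F$ is log-concave on $[t(g),\infty)$ for every selectable $g$. Then (2) holds, and $W_T(G)\ge0$.*

### 4.2 Varying scale: what if the ordering fails?

**Theorem 2 (Symmetric noise).** *In the location–scale model, let $s$ be non-decreasing and let $\varepsilon$ be IFR and symmetric about zero. Then $W_T(G)\ge0$. In particular, this holds for every symmetric log-concave noise density.*

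*Intuition:* The difficult case arises when the higher-signal candidate is less likely to be selected. Compare it with an independent clone of its opponent. Overall, it beats the opponent at least as often as the clone does. When the opponent falls below the cutoff, it does no better than the clone. It must therefore do at least as well when the opponent is selected.

### 4.3 Scope: how much symmetry is needed?

**Proposition 1 (Exact condition).** *Let $\varepsilon$ be atomless and IFR, and let $\varepsilon'$ be an independent copy. Then $W_T(G)\ge0$ for every signal law, non-decreasing scale and cutoff for which it is defined if and only if*
$$P(\varepsilon'>\theta\varepsilon)\ge\tfrac12\qquad\text{for all }\theta\in(0,1].\tag{3}$$
*Some asymmetric, mean-zero, log-concave laws satisfy (3).*

## 5 DISCUSSION

**Contributions.** Table 1 compares the proofs in Appendix A with the original ones.

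Table 1: Ingredients of the two treatments.

| Step | Anonymous (2026) | This note |
|---|---|---|
| Rank covariance | A separate identity for each theorem | One identity, applied twice |
| Theorem 1 | Reduction to a regression function, then Chebyshev's argument for two monotone functions | One conditioning, with one monotone function |
| Theorem 2, preparation | Comparison with an auxiliary residual-life law | None |
| Theorem 2, hard case | Two regions and two maps, with checks of Jacobians and disjoint images | One inclusion of events |
| Analysis in that case | Monotonicity of $\phi(v/\theta)-\phi(v)$ for the negative log-density $\phi$, with a support check | None |

**Limitations.** Theorem 1 already had a short proof, so the saving there is modest, and the deduction of Corollary 1 is essentially the original one. The substantial simplification is in Theorem 2. All statements concern the population signal. Fitted scores still need a separate alignment condition.

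## 6 CONCLUSION

Both forms of the safety theorem reduce to comparing two candidates. Under IFR noise, a candidate that has the larger scale and is favoured before selection remains favoured after it. Symmetry serves only to supply that initial advantage.

## REPRODUCIBILITY STATEMENT

Appendix A proves Theorems 1 and 2 and Corollary 1. Appendix B proves Proposition 1. No cited result is assumed in either appendix.

## REFERENCES

Anonymous. Within-top ranking quality: A masked dimension in regression evaluation. Under review for ICLR 2027, 2026.

M. A. Arcones, P. H. Kvam, and F. J. Samaniego. Nonparametric estimation of a distribution subject to a stochastic precedence constraint. *J. Amer. Statist. Assoc.*, 97:170–182, 2002.

M. Bagnoli and T. Bergstrom. Log-concave probability and its applications. *Econ. Theory*, 26(2):445–469, 2005.

P. Capéraà and C. Genest. Spearman's ρ is larger than Kendall's τ for positively dependent random variables. *J. Nonparametr. Stat.*, 2:183–194, 1993.

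E. De Santis, F. Fantozzi, and F. Spizzichino. Relations between stochastic orderings and generalized stochastic precedence. arXiv:1307.7546, 2013.

S. Karlin. *Total Positivity*, Vol. I. Stanford Univ. Press, 1968.

E. L. Lehmann. Some concepts of dependence. *Ann. Math. Statist.*, 37(5):1137–1153, 1966.

M. Rockel. Kendall and Spearman bounds for Chatterjee's rank correlation under positive dependence. arXiv:2606.22074, 2026.

E. Schechtman and S. Yitzhaki. A measure of association based on Gini's mean difference. *Comm. Statist. Theory Methods*, 16:207–231, 1987.

A. Stuart. The correlation between variate-values and ranks in samples from a continuous distribution. *Br. J. Stat. Psychol.*, 7:37–44, 1954.

V. Zardasht and M. Asadi. Evaluation of $P(X_t>Y_t)$ when both $X_t$ and $Y_t$ are residual lifetimes of two systems. *Stat. Neerl.*, 64:460–481, 2010.

## A SAFETY THEOREM: COMPLETE PROOFS

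### A.1 Proof of the safety floor

Under the selected law, primes denote an independent copy. We write $E[Z;H]$ for $E[Z\mathbf 1_H]$.

**Lemma 1 (Two-copy identity).** *For real $A$ and bounded $B$,*
$$2\operatorname{Cov}_{\mathcal T}(M_A(A),B)=E_{\mathcal T}[B-B';\,A>A'].\tag{4}$$

*Proof.* By definition, $2M_A(A)-1=E_{\mathcal T}[\operatorname{sgn}(A-A')\mid A,B]$, which has mean zero. The left side of (4) is therefore $E_{\mathcal T}[B;A>A']-E_{\mathcal T}[B;A<A']$. Exchange the copies in the second term. ∎

*Proof of Theorem 1.* By (4),
$$2\operatorname{Cov}_{\mathcal T}(U,V)=E_{\mathcal T}[M_Y(Y)-M_Y(Y');\,G>G'].$$
Given $(G,G')$ with $G>G'$, hypothesis (2) says that $Y$ is stochastically at least as large as $Y'$. Since $M_Y$ is non-decreasing, the difference has nonnegative conditional mean. ∎

### A.2 Log-concave noise

Let $\varphi\ge0$ be log-concave on $[b,\infty)$. For $b\le a$ and $0\le v\le w$,
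$$\varphi(b+w)\,\varphi(a+v)\ \ge\ \varphi(a+w)\,\varphi(b+v),\tag{5}$$
because the arguments on the left lie between those on the right and have the same sum.

If $\bar F$ is log-concave on $[b,\infty)$, taking $\varphi=\bar F$, $v=0$ and $w=u$ gives (1). If the noise has a log-concave density, take it as $\varphi$ and integrate (5) over $0\le v\le u<w$:
$$\bar F(b+u)\,[\bar F(a)-\bar F(a+u)]\ \ge\ \bar F(a+u)\,[\bar F(b)-\bar F(b+u)].$$
Cancelling the common term again gives (1).

*Proof of Corollary 1.* For selectable $g>h$, put $b=t(g)$ and $a=t(h)$, so that $b\le a$. For $u\ge0$, inequality (1) and $s(g)\ge s(h)$ give
$$\frac{\bar F(b+u/s(g))}{\bar F(b)}\ \ge\ \frac{\bar F(a+u/s(g))}{\bar F(a)}\ \ge\ \frac{\bar F(a+u/s(h))}{\bar F(a)}.$$
The outer terms are the two sides of (2) at $y=c+u$. ∎

### A.3 Non-decreasing scale

Let $\xi,\zeta$ be independent copies of $\varepsilon$. For selectable $g,h$, define the unselected outcomes and the selected winning probability by
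$$Y_g=g+s(g)\zeta,\qquad Y_h=h+s(h)\xi,\qquad K(g,h)=P(Y_g>Y_h\mid Y_g\ge c,\ Y_h\ge c).$$

**Lemma 2 (Selection preserves the favourite).** *Let $\varepsilon$ be IFR and $s(g)\ge s(h)$. If $P(Y_g>Y_h)\ge\frac12$, then $K(g,h)\ge\frac12$.*

*Proof.* Put $a=t(h)$, $b=t(g)$ and
$$H=\{Y_g>Y_h\}=\{s(g)(\zeta-b)>s(h)(\xi-a)\}.$$
Since $H\cap\{\xi\ge a\}=\{Y_g>Y_h\ge c\}$, the claim is
$$P(H,\ \xi\ge a)\ \ge\ \tfrac12\bar F(a)\bar F(b).\tag{6}$$
We compare with $P(\zeta>\xi\ge a)$, which equals $\frac12\bar F(a)^2$ because the copies are exchangeable and do not tie.

**Case 1: $b\le a$.** Using $s(g)\ge s(h)$, and then (1) with $u=\xi-a$,
$$P(H,\ \xi\ge a)\ \ge\ E[\bar F(b+\xi-a);\,\xi\ge a]\ \ge\ \frac{\bar F(b)}{\bar F(a)}\,E[\bar F(\xi);\,\xi\ge a]\ =\ \tfrac12\bar F(a)\bar F(b).$$

**Case 2: $b>a$.** If $\zeta\le\xi<a$, then $s(g)(\zeta-b)\le s(g)(\xi-a)\le s(h)(\xi-a)$, so $H$ fails. Hence
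$$H\cap\{\xi<a\}\ \subseteq\ \{\zeta>\xi\}\cap\{\xi<a\}.$$
Subtract the probabilities of these two events from the respective sides of $P(H)\ge\frac12=P(\zeta>\xi)$. This gives
$$P(H,\ \xi\ge a)\ \ge\ P(\zeta>\xi\ge a)\ =\ \tfrac12\bar F(a)^2\ \ge\ \tfrac12\bar F(a)\bar F(b).\qquad∎$$

*Proof of Theorem 2.* For selectable $g>h$, the difference $Y_g-Y_h$ is symmetric about $g-h>0$. Thus $P(Y_g>Y_h)\ge\frac12$, and Lemma 2 gives $K(g,h)\ge\frac12$.

Apply (4) with $A=Y$ and $B=U$, exchange the copies on $\{G<G'\}$, and condition on $(G,G')$:
$$\begin{aligned}
2\operatorname{Cov}_{\mathcal T}(U,V)&=E_{\mathcal T}[U-U';\,Y>Y']\\
&=E_{\mathcal T}[(U-U')\operatorname{sgn}(Y-Y');\,G>G']\\
&=E_{\mathcal T}[(U-U')\,(2K(G,G')-1);\,G>G'].
\end{aligned}\tag{7}$$
Both factors in the last line are nonnegative on $\{G>G'\}$. ∎

## B BEYOND SYMMETRY: THE EXACT CONDITION

*Proof of Proposition 1.* Identity (7) holds in every location–scale model, since its derivation does not use symmetry.

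**Sufficiency.** For selectable $g>h$, put $\theta=s(h)/s(g)\in(0,1]$. By (3), $P(Y_g>Y_h)\ge P(\zeta>\theta\xi)\ge\frac12$. Lemma 2 and (7) give $W_T(G)\ge0$.

**Necessity.** Suppose $P(\zeta>\theta\xi)<\frac12$ for some $\theta\in(0,1]$. Since $\zeta-\theta\xi$ is atomless, there is $\delta>0$ with $P(\delta+\zeta>\theta\xi)<\frac12$. Let $G$ be uniform on $\{0,\delta\}$, with $s(0)=\theta$ and $s(\delta)=1$. As $c\to-\infty$, $K(\delta,0)$ tends to $P(\delta+\zeta>\theta\xi)$. For a sufficiently low cutoff, both levels are therefore selectable and $K(\delta,0)<\frac12$. Then (7) gives $W_T(G)<0$.

**An asymmetric example.** Let $\varepsilon=1-Z$, with $Z$ standard exponential. This law has mean zero and the log-concave density $e^{x-1}\mathbf 1\{x\le1\}$. For an independent copy $Z'$,
$$P(\varepsilon'>\theta\varepsilon)=P(Z'<1-\theta+\theta Z)=1-\frac{e^{\theta-1}}{1+\theta}.$$
The inequality $2e^{\theta-1}\le1+\theta$ holds at $\theta=0$ and $\theta=1$, and hence on $[0,1]$ by convexity. So (3) holds. ∎
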